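# Pooled σTransfer: Uncertainty Transfer from Constant-Width Networks at Every Data Size

Claude

*Autonomous unpublished manuscript*

## Abstract

σTransfer (Bergna et al., 2026) replaces the Laplace posterior of a wide μP network by that of a narrow proxy. Its guarantees keep the dataset fixed, and the proxy width needed for a given accuracy was left open. A single last-layer proxy cannot work uniformly in the data, because its width must reach the target's effective number of parameters. We prove that this obstruction concerns only *total* width. A trained deep network of width $M$ has nearly the same last-layer Occam term and posterior variances as $M/n$ independently trained networks of width $n$ with their features concatenated. On the scale of the prior variance, the average error is $O(n^{-c}+1/\log M)$. The constants do not depend on the number of examples, the input dimension, the prior precision or $M$, and the data need only be bounded. The theorem therefore covers datasets at least as large as the target's width, where the infinite-width limit no longer describes the target. At proportional data size it also holds for all-parameter Laplace. We deduce transfer of the selected precision and of posterior-based decisions. The results hold for smooth activations and any fixed number of feature-learning gradient steps.

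## 1 Introduction

The linearized Laplace approximation attaches error bars to a trained network, but tuning its prior precision is expensive for large models. Bergna et al. (2026) showed that under the Maximal Update Parametrization (μP), a rescaled prior makes the posterior converge as the width grows. A narrow proxy can then choose the precision, or make decisions, for a wide target. Their theorems fix the dataset before sending the width to infinity. Their image experiments use a proxy of width 128 on 5,000 examples, and they list the required proxy width as an open problem.

Can the proxy width depend on the desired accuracy alone? For a single proxy it cannot. A last-layer posterior on $n$ features has average variance $O(n/N)$ on $N$ examples, whatever its prior, while a wide target may remain uncertain. The same effect acts on the target once $N$ is comparable to its width $M$. An accurate surrogate must then reproduce the finite-width distortions of every layer of the target, so proximity to an infinite-width kernel is not enough.

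We show that narrow networks do reproduce these distortions when they are pooled to the same total width. Train $M/n$ independent networks of width $n$ and average their kernels. Although the members never communicate, the resulting posterior variances match those of one dense network of width $M$. The argument runs

$$
\underbrace{\text{two networks}\approx\text{one of double width}}_{\text{Lemma 5}}
\Longrightarrow
\underbrace{\text{Occam term}}_{\text{Thm. 1}}
\Longrightarrow
\underbrace{\text{variances}}_{\text{Thm. 2}}
\Longrightarrow
\underbrace{\text{precision, decisions}}_{\text{Thm. 3}} .
$$

Our contributions are:

1. *A pooling theorem.* It compares trained deep networks of different widths on arbitrary data, without passing to an infinite-width limit.
2. *Transfer at constant proxy width.* Width $\mathrm{poly}(1/\varepsilon)$ gives accuracy $\varepsilon$ at every data size and target width, up to seed fluctuations that vanish as $M$ grows.
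3. *The total width required.* At precision $\lambda$, total width of order $\min(M,N/\lambda)$ suffices. It is also necessary unless the target's posterior has collapsed (Theorem 4).

## 2 Related work

Tensor Programs give the infinite-width limit of μP training on a fixed dataset (Yang and Hu, 2021; Yang and Littwin, 2023). Recent refinements include Wasserstein rates at initialization and for lazy training (Agazzi et al., 2026; Mosig García, 2026), a central limit theorem (Wen et al., 2026), and couplings uniform on compact input sets (Altrock and Dereich, 2026). All of these compare a network with its limit. Even optimal entrywise kernel errors $n^{-1/2}$ control the posterior in general only when $n\gg N/\lambda$.

Kernel spectra at proportional width are known for one random layer on deterministic data (Louart et al., 2018), and for deep untrained networks on nearly orthogonal data (Fan and Wang, 2020; Schröder et al., 2023; Chouard, 2023). Our comparison allows depth, training and arbitrary data together. Littwin et al. (2020) compared ensembles with wide networks through the variance of the initial tangent kernel, and Vyas et al. (2023) compared them empirically under μP. We know of no earlier equivalence theorem for trained networks at proportional data size.

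The proof borrows three ideas. Interpolating between one system and two independent halves is due to Guerra and Toninelli (2002). Bounding program moments through all their weight derivatives follows Golikov and Yang (2022). Replacing independent summands one at a time is Lindeberg's method. The new estimate is Lemma 5, which holds for an arbitrary surrounding ensemble and any number of examples.

## 3 Preliminaries

**μP networks.** For $x\in\mathbb R^d$ with $|x|\le1$, the network of width $n$ and depth $L$ is

$$
z^1=Vx+b^1,\quad z^\ell=W^\ell h^{\ell-1}+b^\ell,\quad h^\ell=\varphi(z^\ell),\quad f=\tfrac1n a^\top h^L+c .
$$

Initially $c=0$ and all other entries are independent centred Gaussians. Their variance is $1/n$ in $W^\ell$, and a fixed number in $[0,1]$ in each of $V,b^\ell,a$. The σTransfer geometry $S_n$ equals $nI$ on $V,b^\ell,a$ and $I$ on $W^\ell,c$. Training consists of $T$ steps of μP gradient descent,

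$$
\theta_{s+1}=\theta_s-\eta_sS_n\nabla\sum_\nu\pi_{s\nu}\,\mathrm{loss}(f(x_\nu),y_\nu).
$$

Each $\pi_s$ is a probability vector on any finite set of examples, shared by all networks. This covers full batches, minibatches, and pretraining on other data.

**Linearized Laplace.** Let $D=\{(x_\alpha,y_\alpha)\}_{\alpha\le N}$, with likelihood curvature $\Omega_\alpha=w(f(x_\alpha))^2$. Put $r^\ell=n\,\partial f/\partial z^\ell$. At the trained parameters, the curvature-weighted features are

$$
g_\alpha=w(f)\,S_n^{1/2}\nabla f(x_\alpha)
=w(f)\Big(1,\ \frac{h^L}{\sqrt n},\ \Big(\frac{r^\ell}{\sqrt n}\Big)_{\ell},\ \frac{r^1\otimes x_\alpha}{\sqrt n},\ \Big(\frac{r^\ell\otimes h^{\ell-1}}{n}\Big)_{\ell\ge2}\Big).
\tag{1}
$$

*All-parameter* Laplace uses every component, and *last-layer* Laplace uses the first two. Let $B_n=(g_\alpha\cdot g_\beta)_{\alpha,\beta}$.

**Assumption 1.** The functions $\varphi$, $w$ and $\chi=\partial_f\mathrm{loss}$ are smooth. Each of them, and each derivative, is polynomially bounded, uniformly in the label.

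This includes tanh, GELU and softplus networks, with logistic loss or with squared loss and bounded labels.

## 4 Method: pooled σTransfer

**The pooled kernel.** All widths are powers of two, with $2\le n\le M$. Train $k=M/n$ independent networks of width $n$, concatenate their features (1), and divide by $\sqrt k$. The Gram matrix is

$$
B_{M,n}=\frac1k\sum_{j=1}^kB_n^{(j)} .
$$

Thus $B_{M,M}$ is the target, and $B_{n,n}$ is the single proxy of σTransfer. The pool predicts with the mean of its members.

**The transfer problem.** For a Gram matrix $B$ and a precision $\lambda>0$, define

$$
\mathcal I=\log\det(I+B/\lambda),\qquad
v_\alpha=\lambda\big[B(B+\lambda I)^{-1}\big]_{\alpha\alpha},\qquad
\gamma=\frac1\lambda\sum_\alpha v_\alpha,\qquad \tau=\frac N\lambda .
$$

Here $\mathcal I$ is the Occam term of the evidence and $\gamma$ is the effective number of parameters (MacKay, 1992). Both have expectation $O(\tau)$. For a single network with posterior covariance $C^\lambda$,

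$$
v_\alpha=\lambda\,\Omega_\alpha C^\lambda(x_\alpha,x_\alpha).
$$

So $v_\alpha$ is the posterior variance in units where the prior variance is $O(1)$. The indices $M,n$ indicate that $B=B_{M,n}$.

## 5 Theoretical guarantees

Constants depend only on $L$, $T$, a bound on the step sizes, and Assumption 1, unless indicated. They never depend on $n,M,N,d,\lambda$ or the data. Expectations are over initializations, and also over the data when the data are random. Proofs are in Appendix B.

**Theorem 1 (Pooling).** *Let $\vartheta=1/2$ for last-layer Laplace and $\vartheta=1/4$ for all-parameter Laplace. For every $\delta>0$,*

$$
\mathbb E\,|\mathcal I_{M,n}-\mathcal I_{M,M}|\le C_\delta\,\tau\,(1+\tau/M)\,n^{-\vartheta+\delta}.
$$

*For last-layer Laplace the left side is also at most $C\tau n^{-1/5}$, whatever the value of $\tau/M$.*

The formal version allows any weights on the examples. Varying these weights isolates individual variances.

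**Theorem 2 (Posterior-variance transfer).** *Consider last-layer Laplace with any $N$ and $\lambda$, or all-parameter Laplace with $\tau\le Mn^{1/8}$. Then*

$$
\frac1N\sum_\alpha|\mathbb Ev^{M,n}_\alpha-\mathbb Ev^{M,M}_\alpha|\le Cn^{-1/20},
\qquad
\frac1N\sum_\alpha\mathbb E|v_\alpha-\mathbb Ev_\alpha|\le\frac C{\log M},
$$

*where the second bound holds for both the pool and the target. Hence*

$$
\frac1N\sum_\alpha\mathbb E|v^{M,n}_\alpha-v^{M,M}_\alpha|\le C\varepsilon,\qquad \varepsilon:=n^{-1/20}+\frac1{\log M}.
$$

When $\tau\gg M$, last-layer variances are small on average and a relative bound is more informative. One follows from a condition on the proxies alone.

**Corollary 1 (Data-rich regime).** *For last-layer Laplace, suppose $\mathbb E\gamma_{M,n}\ge(1-s)M$ at $\lambda_0=N/(\rho M)$, where $\rho\ge1$. Then for every $\lambda\le\lambda_0$,*

$$
\sum_\alpha\mathbb Ev_\alpha^{M,n}\ge(1-s)\lambda M,\qquad
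\sum_\alpha\mathbb E|v^{M,n}_\alpha-v^{M,M}_\alpha|\le(2s+C\rho\varepsilon)\lambda M .
$$

The last-layer evidence score of Bergna et al. is $-\lambda\varrho/2-\mathcal I/2$, where $\varrho=|a|^2/n+c^2$. For a pool, average $\varrho$ over the members. At a new input with features $g_*$, put $v_*=g_*^\top(I+\lambda^{-1}\sum_\alpha g_\alpha g_\alpha^\top)^{-1}g_*$.

**Theorem 3 (Prior-precision and decision transfer).** *Consider last-layer Laplace.*

*(a) Suppose $\bar\varrho=\mathbb E\varrho_{M,M}>0$ and $\lambda^\circ>0$ solves $\lambda\bar\varrho=\mathbb E\gamma_{M,M}(\lambda)$. Let $\bar v=N^{-1}\sum_\alpha\mathbb Ev_\alpha^{M,M}$ at $\lambda^\circ$. For $0<s\le1$, the evidence maximizers exist and satisfy $|\log(\lambda^\star_{M,n}/\lambda^\star_{M,M})|\le s$ with probability at least*

$$
1-Cs^{-1}n^{-1/20}(\bar v^{-1}+\bar\varrho^{-1}).
$$

*(b) Let $D$ and a new example be i.i.d. Suppose training uses either full batches of $D$ or data independent of these examples. For $\lambda\ge\lambda_->0$,*

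$$
\mathbb E|v_*^{M,n}-v_*^{M,M}|\le\varepsilon':=C_{\lambda_-}(\sqrt\varepsilon+N^{-1/2}).
$$

*(c) In the setting of (b) with Gaussian regression, select $\lambda$ from a finite grid $\Lambda\subset[\lambda_-,\infty)$ by the pool's negative log-likelihood (NLL) on an i.i.d. validation set. The target's expected excess validation NLL is at most $C_\Lambda\varepsilon'$.*

Part (b) controls decisions directly. By Markov's inequality, the abstention rules $\mathbf 1\{v_*>\theta\}$ disagree with probability at most $\mathbb P(|v_*^{M,M}-\theta|\le s)+\varepsilon'/s$. Acquiring the top fraction $\kappa$ of i.i.d. candidates by the pool's variance loses at most $\varepsilon'/\kappa$ in expected mean target variance.

**Theorem 4 (Total width).** *Let $n\le M'\le M$.*

*(a) A Gaussian linear model on $p$ features, with any prior covariance, has $N^{-1}\sum_\alpha|v_\alpha-v_\alpha^{M,M}|\ge(\gamma_{M,M}-p)/\tau$. A last-layer pool of total width $M'$ has $p\le2M'$.*

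*(b) For both posteriors, $N^{-1}\sum_\alpha\mathbb E|v_\alpha^{M',n}-v_\alpha^{M,n}|\le C\sqrt{(1+\tau)/M'}$.*

*(c) For both posteriors and every $\alpha$, $\mathbb Ev_\alpha^{M',n}\le\mathbb Ev_\alpha^{M,n}$.*

So total width $O(\min(M,(1+\tau)/\varepsilon^2))$ suffices, and total width of order $\gamma_{M,M}$ is necessary. At fixed accuracy these orders agree whenever $\tau\ge1$ and the target's average variance is bounded below. Appendix B.4 gives trained networks with this property. By (c) and Theorem 2, a single proxy errs towards overconfidence, up to $Cn^{-1/20}$ on average.

**Scope.** The proof of Theorem 1 uses only that training is a program in the sense of Appendix A.1, with features of the form (2). It makes no assumption on kernel eigenvalues.

## 6 Computational savings and limitations

Training the pool and extracting its features cost $O(M(n+d))$ per example, against $O(M(M+d))$ for the target. The last-layer sweep involves $O(\min(M,(1+\tau)/\varepsilon^2))$ features. It is therefore cheaper than the target's sweep only when $M\gg\tau$, and Theorem 4(a) shows why.

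The constants depend on $T$, and the exponents are not optimized. ReLU and Adam, which Bergna et al. treat on fixed data, are not covered. The variance bounds are averages over in-distribution inputs, and checkpoints are not refitted as $\lambda$ varies. We report no experiments.

## 7 Conclusion

For Laplace uncertainty, a wide μP network behaves like a collection of independent narrow networks of the same total width. The required accuracy determines how wide each proxy must be. The data and the target determine only how many proxies are needed.

## A Technical formulation of the interpolation

### A.1 Training as a program

Fix an even width $m$. Let $\sigma\in\{\pm1\}^m$ equal $+1$ on the first half of the neurons and $-1$ on the second. We also write $\sigma$ for $\operatorname{diag}\sigma$. For $t\in[0,1]$, set

$$
P=P_t=(\mathbf 1\mathbf 1^\top+t\,\sigma\sigma^\top)/m .
$$

Its entries lie in $[0,2/m]$. The matrix $P_0$ averages over all neurons, and $P_1$ averages within each half. Products of vectors are coordinatewise, and $\langle u\rangle=m^{-1}\sum_iu_i$.

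The random inputs are boundedly many $m\times m$ matrices $W$ with entries $N(0,P_{ij})$, and a standard Gaussian matrix $Z$ with $m$ rows and any number of columns. All entries are independent.

A *mixture* is a finite linear combination with deterministic coefficients of total absolute value at most $C$. The number of terms is unrestricted. A *program vector* is given by a formula of bounded nesting depth. The formula starts from $\mathbf 1$, $\sigma$ and vectors $Z\xi$ with $|\xi|\le1$, and uses:

1. coordinatewise maps of boundedly many arguments, with uniform bounds as in Assumption 1;
2. multiplication by $W$, $W^\top$, $P$ or $P_0$;
3. mixtures.

The vector is *symmetric* if $\sigma$ is not used as a starting vector. A *family* $u(\alpha)$ has the same formula and mixture coefficients for all examples. Only the vectors $\xi$ and the coordinatewise maps may depend on $\alpha$.

To write training in this form, store $f,c,\chi$ as vectors and put $f=P(ah^L)+c$. Apply the trained matrices by

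$$
\begin{aligned}
V_sx&=V_0x-\textstyle\sum_{s'<s,\nu}\eta_{s'}\pi_{s'\nu}\,(x_\nu\cdot x)\,\chi_{s'\nu}r^1_{s'\nu},\\
W^\ell_su&=W^\ell_0u-\textstyle\sum_{s'<s,\nu}\eta_{s'}\pi_{s'\nu}\,\chi_{s'\nu}r^\ell_{s'\nu}\,P(h^{\ell-1}_{s'\nu}u),\\
(W^\ell_s)^\top u&=(W^\ell_0)^\top u-\textstyle\sum_{s'<s,\nu}\eta_{s'}\pi_{s'\nu}\,h^{\ell-1}_{s'\nu}\,P(\chi_{s'\nu}r^\ell_{s'\nu}u).
\end{aligned}
$$

The updates of $a,b^\ell,c$ are mixtures too. These formulas define symmetric families for every $t$. At $t=0$ they train one network of width $m$. At $t=1$ they train two independent networks of width $m/2$.

Absorb $w(f)$ into the first tensor factor of (1), and represent the output-bias feature by the vector $w(f)/\sqrt m$. Then $g_\alpha$ is a direct sum of boundedly many components

$$
u(\alpha)\otimes\xi(\alpha)/\sqrt m\qquad\text{or}\qquad u(\alpha)\otimes u'(\alpha)/m,
\tag{2}
$$

with symmetric families $u,u'$ and $\xi(\alpha)\in\{1,x_\alpha\}$. Let $G$ have rows $g_\alpha$. At $t=0$ we have $GG^\top=B_m$. At $t=1$,

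$$
B_{m,m/2}=GG^\top+\Delta,\qquad
\Delta_{\alpha\beta}=\sum\langle\sigma u(\alpha)u(\beta)\rangle\langle\sigma u'(\alpha)u'(\beta)\rangle,
\tag{3}
$$

where the sum is over components of the second kind.

### A.2 Moment bounds

**Lemma 1 (Tree sums).** *Take a rooted tree with $e$ edges, each carrying a matrix $W$, $W^\top$, $P$ or $P_0$. Let $\mathbf i$ range over labellings of its vertices by neurons, with the root label fixed. Let $\omega_{\mathbf i}$ be the product of the corresponding matrix entries. Suppose the functions $\Xi_{\mathbf i}$ are smooth with polynomially bounded derivatives, and $|\mathbb E\,\partial\Xi_{\mathbf i}|\le K$ for every partial derivative $\partial$ of order $0,\dots,e$ in the entries of the matrices $W$. Then $|\sum_{\mathbf i}\mathbb E\,\omega_{\mathbf i}\Xi_{\mathbf i}|\le C_eK$.*

*Proof.* Integrate all Gaussian factors by parts. Each is either paired with another factor or replaced by its variance times a derivative of $\Xi_{\mathbf i}$. A term with $p$ pairs is at most $(2/m)^{e-p}K$, and it vanishes unless paired edges carry the same entry.

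Explore the tree from the root, so that each edge adds one vertex. The later edge of a pair leaves at most two choices for its new label. Hence at most $2^pm^{e-p}$ labellings contribute. ∎

**Lemma 2.** *For each program vector $u$, each such derivative $\partial$ of fixed order, and each $p<\infty$, we have $\max_i\|\partial u_i\|_{L^p}\le C$.*

*Proof.* Induct on the nesting depth, for all orders and all $p$ at once. The chain rule and Hölder's inequality handle coordinatewise maps. Minkowski's inequality handles mixtures, $P$ and $P_0$.

The derivative $\partial(Wu)_i$ equals $\sum_jW_{ij}\partial u_j$ plus boundedly many lower derivatives of coordinates of $u$. For even $p$, the $p$th moment of this sum is a tree sum over a star, with $\Xi=\prod_{s\le p}\partial u_{j_s}$. Lemma 1 bounds it. The case of $W^\top$ is the same. ∎

Write $X\prec b$ if $\|X\|_{L^p}\le C_{p,\delta}m^\delta b$ for all $p$ and all $\delta>0$, with constants independent of $t$ and of all indices. This relation is preserved by products and by sums with deterministic weights. We never take a maximum over examples. Lemma 2 gives $|u|_\infty\prec1$, and the usual Gaussian bound gives $\|W\|_{\rm op}\prec1$.

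### A.3 Derivatives

A *word* $A$ is a product of boundedly many matrices $W,W^\top,P,P_0,\operatorname{diag}u$, with $u$ a program vector. Thus $\|A\|_{\rm op}\prec1$. Write $\partial_{ij}=\partial/\partial W_{ij}$. The chain rule, with one term for each occurrence of $Wq$, $W^\top q$ or $Z\xi$ in the formula, gives

$$
\partial_{ij}u=\text{mixture of }Ae_iq_j\text{ and }Ae_jq_i,\qquad
\partial u/\partial Z_{il}=\text{mixture of }Ae_i\xi_l .
\tag{4}
$$

If $u$ is symmetric or a family, so are $A$ and $q$.

Standardize all Gaussian inputs, and let $\mathsf D$ be the derivative along a unit direction. Bounds on $\mathsf D$ refer to the supremum over directions. Since $\|\mathsf DW\|_F\le\sqrt{2/m}$, equation (4) gives

$$
|\mathsf Du|\prec1,\qquad\|\mathsf DA\|_F\prec1 .
$$

By the Gaussian Poincaré inequality in $L^p$, $\mathsf DF\prec b$ implies $F-\mathbb EF\prec b$.

Swapping the two halves of the neurons preserves $P$ and the law of the inputs, and reverses $\sigma$. A scalar that changes sign under the swap is called *odd*, and it has mean zero. So for symmetric $u$ and $A$,

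$$
\langle\sigma u\rangle\prec m^{-1/2},\qquad m^{-1}\operatorname{tr}(\sigma A)\prec m^{-1/2}.
\tag{5}
$$

The Gaussian heat equation gives $\frac d{dt}\mathbb EF=\mathbb E\mathcal LF$, where

$$
\mathcal L=\frac1{2m}\sum_W\sum_{i,j}\sigma_i\sigma_j\partial_{ij}^2+\partial_t
$$

and $\partial_t$ acts on the explicit occurrences of $P$. Put

$$
[u,u']=\frac1m\sum_W\sum_{i,j}\sigma_i\sigma_j\,\partial_{ij}u\,(\partial_{ij}u')^\top .
$$

**Lemma 3.** *Symmetric vectors satisfy $\|[u,u']\|_F\prec1$ and $|\mathcal Lu|\prec1$.*

*Proof.* By (4), $[u,u']$ is a mixture of $\langle\sigma qq'\rangle A\sigma A'^\top$ and $m^{-1}(A\sigma q')(A'\sigma q)^\top$. Both have Frobenius norm $\prec1$, the first by (5).

For $\mathcal L$, induct on the formula.

- A coordinatewise map produces first-order terms, controlled by induction, and diagonals of brackets. Each is multiplied by a vector of sup norm $\prec1$.
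- We have $\mathcal L(Pu)=P\mathcal Lu+\sigma\langle\sigma u\rangle$, which is controlled by (5).
- The vector $\mathcal L(Wu)-W\mathcal Lu$ has coordinates $m^{-1}\sigma_i\sum_j\sigma_j\partial_{ij}u_j$. It is a mixture of $m^{-1}\sigma A^\top\sigma q$ and $m^{-1}\operatorname{tr}(\sigma A)\,\sigma q$, both of norm $\prec1$. The transpose is the same.

Mixtures and $P_0$ commute with $\mathcal L$. ∎

For the features (2), the product rule now gives

$$
|g_\alpha|\prec1,\qquad|\mathsf Dg_\alpha|\prec m^{-1/2},\qquad|\mathcal Lg_\alpha|\prec m^{-1/2}.
\tag{6}
$$

Also, $\sqrt m\,\partial_{ij}g_\alpha$ has the form (4) with $A$ replaced by $\mathcal A(\alpha)=EA$. Here $E$ is one of the maps $I\otimes\xi$, $I\otimes u'/\sqrt m$, $u\otimes I/\sqrt m$ into a component of the feature space. We have $\|\mathcal A\|_{\rm op}\prec1$ and $\|\mathsf D\mathcal A\|_F\prec1$. Consequently $[g_\alpha,g_\beta]$ is a mixture, with coefficients independent of $\alpha,\beta$, of

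$$
Y^1_{\alpha\beta}=\frac1m\langle\sigma q(\alpha)q'(\beta)\rangle\,\mathcal A(\alpha)\sigma\mathcal A'(\beta)^\top
\qquad\text{and}\qquad
Y^2_{\alpha\beta}=\frac1m\,p_{\alpha\beta}\,p_{\alpha\beta}'^{\top},
\tag{7}
$$

where

$$
p_{\alpha\beta}=\mathcal A(\alpha)\sigma q'(\beta)/\sqrt m,\qquad p'_{\alpha\beta}=\mathcal A'(\beta)\sigma q(\alpha)/\sqrt m .
$$

These two vectors are built from program vectors as in (2), so they obey the first two bounds in (6).

### A.4 Sums over the data

Fix weights $\mu_\alpha\ge0$ with sum $\tau$, and a deterministic matrix $0\preceq U\preceq\operatorname{diag}\mu$. The absolute entries of $U$ may sum to far more than $\tau$, so entrywise estimates do not suffice. We use instead

$$
\Big|\sum_{\alpha,\beta}U_{\alpha\beta}a_\alpha b_\beta\Big|\le\Big(\sum_\alpha\mu_\alpha a_\alpha^2\Big)^{1/2}\Big(\sum_\beta\mu_\beta b_\beta^2\Big)^{1/2}.
\tag{8}
$$

Consider $r\in\{1,2\}$ pairs of example indices. Let $\mathcal U$ denote summation against $U_{\alpha\beta}$ when $r=1$, and against $U_{\alpha\beta}U_{\alpha'\beta'}$ when $r=2$.

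A *split vector* is built at bounded depth from families, each evaluated at one index. The permitted operations are coordinatewise products, operations 2 and 3 of A.1, and multiplication by $\xi\cdot\xi'$. Here $\xi,\xi'$ are deterministic, have norm at most one, and each depend on at most one index. Different indices therefore interact only polynomially.

**Lemma 4.** *For split vectors $\mathbf u,\mathbf u'$,*

$$
|\mathcal U\,\mathbb E\langle\mathbf u\rangle|\le C\tau^r,\qquad
|\mathcal U\operatorname{Cov}(\langle\mathbf u\rangle,\langle\mathbf u'\rangle)|\le C\tau^r/m .
$$

*Proof.* Write each $\xi\cdot\xi'$ as $\mathbb E(\zeta\cdot\xi)(\zeta\cdot\xi')$ with a fresh standard Gaussian vector $\zeta$. Expanding the matrix products expresses $\mathbf u_i$ as a mixture of tree sums. In each, the factor beside $\omega_{\mathbf i}$ is a product of $2r$ functions, one for each example index. Let $\Xi_{\mathbf i}$ be $\mathcal U$ applied to that product. Leibniz's rule, (8), Hölder's inequality and Lemma 2 give $|\mathbb E\,\partial\Xi_{\mathbf i}|\le C\tau^r$. Lemma 1 proves the first bound.

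For the second, use the Gaussian covariance identity

$$
\operatorname{Cov}(F(X),F'(X))=\int_0^1\mathbb E\,\nabla F(X)\cdot\nabla F'\big(sX+\sqrt{1-s^2}\,X'\big)\,ds,
$$

where $X,X'$ are independent standard Gaussian vectors. For a split vector, (4) holds with $q$ and the diagonal factors of $A$ split. Thus $\partial_{ij}\langle\mathbf u\rangle$ is a mixture of terms $\mathbf p_i\mathbf q_j/m$, and $\partial\langle\mathbf u\rangle/\partial Z_{il}$ is a mixture of terms $\mathbf p_i\xi_l/m$, with $\mathbf p,\mathbf q$ split. The integrand is therefore the expectation of a mixture of

$$
m^{-1}\langle\mathbf p\mathbf p'P(\mathbf q\mathbf q')\rangle\qquad\text{and}\qquad m^{-1}(\xi\cdot\xi')\langle\mathbf p\mathbf p'\rangle .
$$

These are averages of split vectors in the doubled set of Gaussian inputs. Apply the first bound. ∎

For symmetric families $q,q'$, the scalar $\langle\sigma q(\alpha)q'(\beta)\rangle$ is odd. Hence

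$$
\big|\,\mathcal U\,\mathbb E\big[\langle\sigma q(\alpha)q'(\beta)\rangle\langle\mathbf u\rangle\big]\big|\le C\tau^r/m .
\tag{9}
$$

Products of averages are averages, since $\langle\mathbf u\rangle\langle\mathbf u'\rangle=\langle\mathbf uP_0\mathbf u'\rangle$. Normalized traces are covered too, since $m^{-1}\operatorname{tr}A=\mathbb E_\zeta\langle\zeta\,(A\zeta)\rangle$ for an unused column $\zeta$ of $Z$.

With one example and $U=1$, Lemma 4 gives $\operatorname{Var}\langle u\rangle\le C/m$ for every program vector. Lemma 3 gives $|\frac d{dt}\mathbb E\langle u\rangle|\le C_\delta m^{-1/2+\delta}$ for symmetric $u$. Summing over doublings of the width, we obtain

$$
\operatorname{Var}(B_n)_{\alpha\beta}\le C/n,\qquad
\|f_{M,n}(x)-\mathbb Ef_{M,M}(x)\|_{L^2}+\|\varrho_{M,n}-\mathbb E\varrho_{M,M}\|_{L^2}\le Cn^{-1/3}.
\tag{10}
$$

## B Proofs of the theoretical statements

### B.1 Formal statement and proof of Theorem 1: pooling

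**Lemma 5 (Merging two networks).** *With $U,\mu,\tau$ as in A.4, let $\psi(B)=\log\det(I+U^{1/2}BU^{1/2})$. Then*

$$
|\mathbb E\psi(B_m)-\mathbb E\psi(B_{m,m/2})|\le C_\delta\,\tau(1+\tau/m)\,m^{-\vartheta+\delta}.
$$

*Proof.* Write $U^{1/2}=\Theta\operatorname{diag}\sqrt\mu$ with $\|\Theta\|_{\rm op}\le1$. Set

$$
\Phi=U^{1/2}G,\quad R=(I+\Phi^\top\Phi)^{-1},\quad Q=\Phi R\Phi^\top,\quad H=\Theta^\top\Phi R .
$$

The matrices $R,Q,H$ have operator norm at most one. By (6) and the resolvent identity,

$$
\|Q\|_F,\ \|I-R\|_F,\ \|H\|_F\le\|\Phi\|_F\prec\sqrt\tau,\qquad
\|\mathsf DR\|_F,\ \|\mathsf DH\|_F\le3\|\mathsf D\Phi\|_F\prec\sqrt{\tau/m}.
\tag{11}
$$

Let $F=\psi(GG^\top)=\log\det(I+\Phi^\top\Phi)$. Half its second derivative in $\Phi$, in a direction $\Psi$, is

$$
\operatorname{tr}(\Psi R\Psi^\top)-\operatorname{tr}(Q\Psi R\Psi^\top)-\operatorname{tr}\big((\Psi R\Phi^\top)^2\big).
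$$

Hence $\mathcal LF$ equals $2\operatorname{tr}(R\Phi^\top\mathcal L\Phi)$ plus a mixture of expressions $\mathcal T_1-\mathcal T_2-\mathcal T_3$. With $Y$ one of the kernels in (7) and $H_\alpha$ the rows of $H$, these are

$$
\mathcal T_1=\operatorname{tr}(R\,\mathcal UY),\qquad
\mathcal T_2=\sum_{\alpha,\beta}\sqrt{\mu_\alpha\mu_\beta}\,(\Theta^\top Q\Theta)_{\alpha\beta}\operatorname{tr}(RY_{\alpha\beta}),\qquad
\mathcal T_3=\sum_{\alpha,\beta}\sqrt{\mu_\alpha\mu_\beta}\,H_\beta^\top Y_{\alpha\beta}H_\alpha .
$$

The first-order term is $\prec\tau m^{-1/2}$ by (6) and (11).

*The term $\mathcal T_1$.* For two of the maps $E$, the product $E'^\top E$ is one of $0$, $(\xi\cdot\xi')I$, $\langle uu'\rangle I$ or $uu'^\top/m$. So every $\mathcal A'^\top\mathcal A$ maps split vectors to split vectors. Up to averaging over $\zeta$, we can therefore write

$$
\begin{aligned}
\operatorname{tr}Y^1_{\alpha\beta}&=\langle\sigma q(\alpha)q'(\beta)\rangle\langle\mathbf u\rangle,&
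\langle Y^1_{\alpha\beta},Y^1_{\alpha'\beta'}\rangle_F&=m^{-1}\langle\sigma q(\alpha)q'(\beta)\rangle\langle\mathbf u\rangle,\\
\operatorname{tr}Y^2_{\alpha\beta}&=m^{-1}\langle\mathbf u\rangle,&
\langle Y^2_{\alpha\beta},Y^2_{\alpha'\beta'}\rangle_F&=m^{-2}\langle\mathbf u\rangle,
\end{aligned}
$$

with a different split vector $\mathbf u$ in each place. Lemma 4 and (9) give $|\mathbb E\operatorname{tr}\mathcal UY|\le C\tau/m$ and $\mathbb E\|\mathcal UY\|_F^2\le C\tau^2/m^2$. Writing $R=I-(I-R)$ and using (11),

$$
|\mathbb E\mathcal T_1|\prec(\tau+\tau^{3/2})/m .
$$

*The term $\mathcal T_2$.* Clearly $\operatorname{tr}(RY^2_{\alpha\beta})\prec1/m$. Also

$$
\operatorname{tr}(RY^1_{\alpha\beta})=\langle\sigma q(\alpha)q'(\beta)\rangle X,\qquad X=m^{-1}\operatorname{tr}\big(\sigma\mathcal A'(\beta)^\top R\mathcal A(\alpha)\big).
$$

The swap acts orthogonally on the feature space and conjugates $R$, so $X$ is odd. By (11), $\mathsf DX\prec m^{-1/2}(1+\sqrt{\tau/m})$, and Poincaré's inequality gives the same bound for $X$. By (5) and Cauchy–Schwarz,

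$$
|\mathcal T_2|\le\|Q\|_F\Big(\sum_{\alpha,\beta}\mu_\alpha\mu_\beta\big(\operatorname{tr}RY_{\alpha\beta}\big)^2\Big)^{1/2}\prec\frac{\tau^{3/2}}m\big(1+\sqrt{\tau/m}\big).
$$

*The term $\mathcal T_3$.* Since $\|Y^1_{\alpha\beta}\|_{\rm op}\prec m^{-3/2}$, the kernel $Y^1$ contributes at most

$$
\|H\|_F^2\Big(\sum_{\alpha,\beta}\mu_\alpha\mu_\beta\|Y^1_{\alpha\beta}\|_{\rm op}^2\Big)^{1/2}\prec\tau^2m^{-3/2}.
$$

For $Y^2$, put $X_{\alpha\beta}=\sqrt{\mu_\beta}\,H_\beta\cdot p_{\alpha\beta}$ and $\Sigma_\alpha=\sum_\beta X_{\alpha\beta}p'_{\alpha\beta}$. Then

$$
|\mathcal T_3|=\frac1m\Big|\sum_\alpha\sqrt{\mu_\alpha}\,H_\alpha\cdot\Sigma_\alpha\Big|
\le\frac{\|H\|_F}m\Big(\sum_\alpha\mu_\alpha|\Sigma_\alpha|^2\Big)^{1/2}.
\tag{12}
$$

The kernel $Y^2$ pairs an occurrence of $W$ with an occurrence of $W^\top$. For last-layer features, $W^\top$ occurs only during training, so one of $q,q'$ does not depend on its index. Exchanging $\alpha$ and $\beta$ if needed, assume that $p_{\alpha\beta}$ does not depend on $\beta$. Then $\|H\|_{\rm op}\le1$ gives $|\Sigma_\alpha|\prec\sqrt\tau$, and so $\mathcal T_3\prec\tau^{3/2}/m$.

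For all-parameter features, fix $\alpha$ and let $\Gamma_{\beta\beta'}=p'_{\alpha\beta}\cdot p'_{\alpha\beta'}$. Then

$$
|\Sigma_\alpha|^2=\sum_{\beta,\beta'}X_{\alpha\beta}X_{\alpha\beta'}\Gamma_{\beta\beta'} .
$$

By Poincaré's inequality, the entries of $\Gamma-\mathbb E\Gamma$ are $\prec m^{-1/2}$. By Cauchy–Schwarz they contribute $\prec\tau^2m^{-1/2}$.

Write $\mathbb E\Gamma=\sum_jc^j(c^j)^\top$ with deterministic vectors $c^j$, so that $\sum_{j,\beta}\mu_\beta(c^j_\beta)^2\prec\tau$. For deterministic $c$, the scalar $\sum_\beta c_\beta X_{\alpha\beta}$ is odd. By (6) and (11), its derivative is $\prec\sqrt{\tau/m}\,(\sum_\beta\mu_\beta c_\beta^2)^{1/2}$. Poincaré's inequality shows that $\mathbb E\Gamma$ contributes $\prec\tau^2/m$. Thus $|\Sigma_\alpha|^2\prec\tau^2m^{-1/2}$, and (12) gives $\mathcal T_3\prec\tau^2m^{-5/4}$.

*Conclusion.* Every bound above is $\prec\tau(1+\tau/m)m^{-\vartheta}$. Integrate over $t\in[0,1]$.

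It remains to add the correction $\Delta$ of (3) at $t=1$. Along the segment from $GG^\top$ to $B_{m,m/2}$, the derivative of $\psi$ is

$$
\mathcal U\Delta-\operatorname{tr}(Q'U^{1/2}\Delta U^{1/2}),
$$

where $Q'$ is the analogue of $Q$ and $\|Q'\|_F\prec\sqrt\tau$. The first term has expectation $O(\tau/m)$ by (9). The second is $\prec\tau^{3/2}/m$ by (5). ∎

**Theorem (Formal statement of Theorem 1).** *For weights $\mu\ge0$ with sum $\tau$, write $\sqrt\mu$ for $\operatorname{diag}\sqrt\mu$ and set $\mathcal I(\mu)=\log\det(I+\sqrt\mu B\sqrt\mu)$. Both bounds of Theorem 1 hold for $\mathcal I(\mu)$.*

*Proof.* We may assume $\delta<\vartheta$. Pass from $B_{M,m}$ to $B_{M,m/2}$ by replacing its $M/m$ members, one at a time, with independent copies of $B_{m,m/2}$. At each step, condition on the contribution $B^-\succeq0$ of all other members. Sylvester's identity shows that $\mathcal I(\mu)$ is a constant plus $\psi$ of the member being replaced, with

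$$
U=\frac mM\sqrt\mu\,(I+\sqrt\mu B^-\sqrt\mu)^{-1}\sqrt\mu\preceq\frac mM\operatorname{diag}\mu .
$$

Apply Lemma 5 with $\tau m/M$ in place of $\tau$. The $M/m$ replacements change the expectation by at most $C_\delta\tau(1+\tau/M)m^{-\vartheta+\delta}$ in total. Summing over $m=2n,4n,\dots,M$ bounds the difference of expectations.

For the fluctuations, let $\Phi_j$ be the block of $\sqrt\mu\,G$ belonging to member $j$ of the pool. The gradients of $\mathcal I$ and of $\gamma$ in $\Phi_j$ have norm at most $2\|\Phi_j\|_F$. At width $n$, (6) gives $\|\Phi_j\|_F^2\prec\tau/k$ and $\|\mathsf D\Phi_j\|_F^2\prec\tau/(kn)$. Poincaré's inequality yields

$$
\operatorname{Var}\mathcal I_{M,n}+\operatorname{Var}\gamma_{M,n}\le C_\delta\tau^2n^\delta/M .
\tag{13}
$$

This includes the case $n=M$ and proves the first bound.

For last-layer Laplace, the first bound implies the second when $\tau/M\le n^{1/4}$. Otherwise use $\operatorname{rank}B\le2M$ and Jensen's inequality. For both models they give $0\le\mathbb E\mathcal I\le2M\log(1+C\tau/M)\le C\tau n^{-1/5}$. ∎

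### B.2 Proof of Theorem 2: posterior-variance transfer

Now let $\mu_\alpha=1/\lambda$ and $Q=B(B+\lambda I)^{-1}$. We use $0\le v_\alpha\le\min(\lambda,B_{\alpha\alpha})$ and $\mathbb E\|Q\|_F^2\le C\tau$. By Lemma 2, $B_{\alpha\alpha}$ has bounded moments. Write $\operatorname{av}$ for the average over $\alpha$, and put $\operatorname{fl}(v)=\operatorname{av}\mathbb E|v_\alpha-\mathbb Ev_\alpha|$.

**Step 1: from determinants to variances.** Let $v,v'$ come from two pools of total width $M$ whose members have width at least $n'$. Put $s^2=(1+\tau/M)\,n'^{-1/4+1/40}$. We claim that

$$
\operatorname{av}|\mathbb Ev_\alpha-\mathbb Ev'_\alpha|\le Cs,\qquad \operatorname{fl}(v)^2\le C(\operatorname{fl}(v')+s).
\tag{14}
$$

Both bounds are trivial unless $s\le\min(1,\lambda)$. For a set $\mathcal S$ of examples,

$$
\mathcal I(\mu+s\mu\mathbf 1_{\mathcal S})-\mathcal I(\mu)=\log\det(I+sQ_{\mathcal S\mathcal S})=\frac s\lambda\sum_{\alpha\in\mathcal S}v_\alpha+O(s^2\|Q\|_F^2).
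$$

By the formal theorem, the expectation of the left side differs between the two pools by at most $Cs^2\tau$. Take for $\mathcal S$ the set where $\mathbb Ev_\alpha>\mathbb Ev'_\alpha$, and then its complement. This gives the first bound.

Next let $\mathcal S$ contain each example independently with probability $s/\lambda$. Expand the log-determinant about the diagonal of its argument. The first derivative vanishes there, and the second is bounded by the squared Frobenius norm. Hence

$$
\mathcal I(\mu+\mathbf 1_{\mathcal S})-\mathcal I(\mu)=\log\det(I+\lambda Q_{\mathcal S\mathcal S})
=\sum_{\alpha\in\mathcal S}\log(1+v_\alpha)+O\Big(\sum_{\alpha\ne\beta\in\mathcal S}\lambda^2Q_{\alpha\beta}^2\Big).
$$

The expectation is $s\tau\operatorname{av}\mathbb E\log(1+v_\alpha)+O(s^2\tau)$. Since $\mathbb E|\mathcal S|=s\tau$ and $\mathbb E|\mathcal S|^2\le s\tau+s^2\tau^2$, the formal theorem again compares the pools within $Cs^2\tau$. So the averages of $\mathbb E\log(1+v_\alpha)$ agree within $Cs$.

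It follows that the averages of the Jensen gaps $j_\alpha=\log(1+\mathbb Ev_\alpha)-\mathbb E\log(1+v_\alpha)$ agree within $Cs$. The Lipschitz bound, Taylor's theorem and Cauchy–Schwarz give

$$
\mathbb E|v_\alpha-\mathbb Ev_\alpha|\ \ge\ j_\alpha\ \ge\ \mathbb E\frac{(v_\alpha-\mathbb Ev_\alpha)^2}{2(1+v_\alpha+\mathbb Ev_\alpha)^2}\ \ge\ C^{-1}\big(\mathbb E|v_\alpha-\mathbb Ev_\alpha|\big)^2 .
$$

This proves the second bound in (14).

**Step 2: large pools concentrate.** We show that a pool of $k\ge2$ members has $\operatorname{fl}(v)\le C(\log k)^{-2}$. We may assume that $k$ is large.

Differentiating a program vector along an independent copy of the initialization gives another program vector. By Lemma 2, the fourth derivative tensor of a member's features therefore has bounded mean-square Hilbert–Schmidt norm. So truncating the Hermite expansion of these features at degree $p$ changes each $g_\alpha$ by $O(p^{-2})$ in $L^2$. For any two feature matrices, the resolvent identity gives, with $\|\cdot\|_1$ the trace norm,

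$$
\sum_\alpha|v_\alpha-v'_\alpha|\le\lambda\|Q-Q'\|_1\le\|B-B'\|_1\le\|G-G'\|_F(\|G\|_F+\|G'\|_F).
$$

The truncation thus changes $v$ by at most $Cp^{-2}$ in $\operatorname{av}\mathbb E|\cdot|$.

Let $\bar X=\mathbb EB/\lambda$ for the truncated features. For $b\ge1$, it has at most $C\tau/b$ eigenvalues above $b$. Project their eigenspace out of the columns of $G$. This changes $Q$ by a matrix of rank $O(\tau/b)$ and norm at most one, so it changes $v$ by at most $C/b$ on average. After this projection, $\|\bar X\|_{\rm op}\le b$ and $\bar X_{\alpha\alpha}\le C/\lambda$.

Now $B/\lambda=X_1+\dots+X_k$ with i.i.d. summands. Let $Q^-$ be computed without $X_1$, and put $y=(I-Q^-)e_\alpha$. Monotonicity and convexity of the matrix inverse give

$$
0\le Q_{\alpha\alpha}-Q^-_{\alpha\alpha}\le y^\top X_1y .
$$

Given $y$, the right side is a sum of squares of Gaussian polynomials of degree at most $p$. By hypercontractivity, the $L^2$ norm of such a sum is at most $3^p$ times its mean. The Efron–Stein inequality gives

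$$
\operatorname{Var}Q_{\alpha\alpha}\le\frac{9^p}k\,\mathbb E(y^\top\bar Xy)^2 .
$$

Moreover,

$$
y^\top\bar Xy\le2\bar X_{\alpha\alpha}+2b\,Q^-_{\alpha\alpha}\le(C+2bB_{\alpha\alpha})/\lambda,
$$

and $\|B_{\alpha\alpha}\|_{L^2}\le C3^p$ by hypercontractivity again. Altogether,

$$
\operatorname{fl}(v)\le C(p^{-2}+b^{-1}+9^pb\,k^{-1/2}).
$$

Take $b=k^{1/8}$ and $p=\lfloor(\log k)/20\rfloor$.

**Step 3: assembly.** If $\tau\le Mn^{1/8}$, the first claim is (14) with $n'=n$. Otherwise we are in the last-layer case, and the rank bound gives $\operatorname{av}v_\alpha\le2M/\tau\le2n^{-1/8}$ for both models.

For the second claim, the same rank bound lets us assume $\tau\le M^{9/8}$, and we may assume that $M$ is large. Let $n_0$ be the largest power of two not exceeding $M^{3/4}$. Step 2 covers pools with members of width at most $n_0$. Compare any other pool, including the target, with $B_{M,n_0}$. Then $s^2\le CM^{-7/160}$, and (14) gives $\operatorname{fl}(v)\le C/\log M$. ∎

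*Proof of Corollary 1.* Each $v_\alpha/\lambda$ increases as $\lambda$ decreases, and their sum is at most $\operatorname{rank}B\le M(1+1/n)$. From $\lambda_0$ to $\lambda$, the expected total increase is thus at most $(s+1/n)M$ for the pool. By Theorem 2, it is at most $(s+C\rho\varepsilon)M$ for the target. At $\lambda_0$, the two vectors differ by at most $C\rho\varepsilon M$ in expected $\ell^1$ norm. Add these three bounds. ∎

### B.3 Proof of Theorem 3: prior-precision and decision transfer

(a) When $\varrho>0$ and $B\ne0$, the evidence has a unique maximizer, which solves $\lambda\varrho=\gamma(\lambda)$. Since $\gamma$ decreases, $\lambda^\star/\lambda^\circ$ lies between $1$ and

$$
\frac{\gamma(\lambda^\circ)}{\mathbb E\gamma_{M,M}(\lambda^\circ)}\cdot\frac{\bar\varrho}{\varrho}.
$$

At $\lambda^\circ$ we have $\mathbb E\gamma_{M,M}=\bar v\tau$. For both models, Theorem 2 and (13) give $\mathbb E|\gamma-\bar v\tau|\le C\tau n^{-1/20}$, and (10) gives $\mathbb E|\varrho-\bar\varrho|\le Cn^{-1/3}$. By Markov's inequality, all four relative errors are at most $s/8$ with the stated probability. This implies the claim.

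(b) Add the new example to $D$, and let $\tilde v$ be its variance in the enlarged dataset. Suppose first that training treats the $N+1$ examples symmetrically. Exchangeability and Theorem 2 give $\mathbb E|\tilde v-\tilde v'|\le C\varepsilon$, where the prime marks the target. The Sherman–Morrison formula gives $\tilde v=v_*/(1+v_*/\lambda)$, so

$$
v_*-v'_*=(\tilde v-\tilde v')(1+v_*/\lambda)(1+v'_*/\lambda).
$$

All these variances have bounded moments. By Cauchy–Schwarz, $\mathbb E[Y|v_*-v_*'|]\le C_{\lambda_-}\sqrt\varepsilon$ for every $Y\ge0$ with bounded moments. This settles training on independent data.

For full-batch training on $D$, interpolate the weights $\pi_s$ between the uniform laws on $N$ and on $N+1$ examples. Along this path, the derivative of a program vector is $1/N$ times a program vector. By Lemma 2, $\|\dot G\|_F$ and $|\dot g_*|$ are $O(N^{-1/2})$ in every $L^p$. Also

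$$
|\dot v_*|\le2|g_*||\dot g_*|+2\lambda^{-1/2}|g_*|^2\|\dot G\|_F .
$$

So the weighted bound holds with an extra term $C_{\lambda_-}N^{-1/2}$.

(c) In Gaussian regression $w$ is constant. Up to an additive constant, the NLL of one example is

$$
\frac{w^2(y-f)^2}{2(1+v_*/\lambda)}+\frac12\log(1+v_*/\lambda).
$$

By (10) and the weighted bound in (b), the two validation NLLs differ by at most $C\varepsilon'$ in $L^1$ at each grid point. As in Bergna et al., the excess NLL is at most twice the largest difference over the grid. ∎

### B.4 Proof of Theorem 4: total width

(a) For any prior precision matrix $\Pi\succ0$, we have $\sum_\alpha g_\alpha^\top(\Pi+G^\top G)^{-1}g_\alpha\le p$. In the units of Section 4, this says $\operatorname{av}v_\alpha\le p/\tau$. The target has $\operatorname{av}v_\alpha=\gamma_{M,M}/\tau$.

(b) Let $\bar Q$ be computed from $\mathbb EB_n$, and let $X=(B_{M',n}-\mathbb EB_n)/\lambda$. Then $Q-\bar Q=(I-Q)X(I-\bar Q)$, so

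$$
\sum_\alpha|Q_{\alpha\alpha}-\bar Q_{\alpha\alpha}|\le\sum_\alpha|X_{\alpha\alpha}|+(\|Q\|_F+\|\bar Q\|_F)\|X\|_F .
$$

By (10), each entry of $X$ has variance at most $C/(\lambda^2M')$. The expectation of the right side is therefore at most $C(\tau+\tau^{3/2})/\sqrt{M'}$. Apply this to $M'$ and to $M$, and divide by $\tau$.

(c) The matrix $B_{M,n}$ is an average of copies of $B_{M',n}$, and $B\mapsto B(B+\lambda I)^{-1}$ is operator concave. ∎

**A target whose posterior does not collapse.** Take last-layer Laplace for tanh regression at any depth, with $V$ initialized at variance one. Let the $N\le M$ inputs be orthonormal, and let $\lambda\ge1$. Put $u_\alpha=W_0^L\cdots W_0^2V_0x_\alpha$.

At initialization, integration by parts in each layer and the law of large numbers show that $\mathbb E\langle u_\alpha h^L(x_\alpha)\rangle$ tends to $\prod_\ell\mathbb E\varphi'(z^\ell)>0$, where $z^\ell$ is the limiting Gaussian preactivation. Differentiating in the step sizes and using Lemma 2, training changes this expectation by at most $C\max_s\eta_s$. It therefore stays above some $c>0$ when $M$ is large and the step sizes are below a width-independent constant.

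The matrix with rows $u_\alpha/\sqrt M$ has operator norm bounded in every $L^p$. Also $\|G\|_1^2\le\gamma\,(\lambda N+\|G\|_F^2)$. Trace duality and Cauchy–Schwarz give $c^2N^2\le C\lambda N\,\mathbb E\gamma_{M,M}$, that is, $\mathbb E\gamma_{M,M}\ge c'\tau$.

For $N=M$ and $\lambda=1$, a single proxy therefore needs width proportional to $M$ to reach a small fixed error, whatever its prior. By Theorem 2, pooled proxies of constant width reach that error for all large $M$.
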